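# STEADY STATE LEARNING WITH COARSE FEEDBACK AND NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Fudenberg–Levine learning model when players see only a coarse signal of the outcome of each match, which includes their own payoff. If priors satisfy a volume condition with exponent less than one, steady states are approximate Nash equilibria. The error vanishes at a polynomial rate as players become patient and long lived, in any order. The condition covers the known results for observed terminal nodes, two-player simultaneous-move games with any feedback, first-price auctions with unobserved losing bids, and a dense set of priors in every game. The bound on the exponent is sharp. Moreover, there is a two-player game in which no limit of steady states is Nash for any priors with densities bounded above and away from zero. Thus a conjecture of Clark, Fudenberg and He fails even for uniform priors.

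Keywords: Learning, Nash equilibrium, terminal node partitions, experimentation

JEL Classification: C72, C73, D83

## 1. Introduction

We consider large populations of Bayesian players who are matched at random to play an extensive-form game, in the steady state model of Fudenberg and Levine [1991]. Players in that model see the terminal node of each of their matches. Here they may see much less. A bidder may learn only the winning bid and whether she won, and a firm may learn only its profit. We ask whether patience and long life still lead to Nash equilibrium.

Coarse feedback creates a new obstacle. Different behavior by the opponents can generate the same signals, and the posterior can drift among these explanations. The probability a player assigns to a neighborhood of the truth can then go to zero, although nothing she has seen contradicts the truth.

Our main result is that Nash equilibrium survives if this drift is slow enough. Roughly, the probability after $n$ observations may fall as fast as $n^{-\alpha}$, for any $\alpha<1$. In every steady state, the gain from deviating is then bounded by a negative power of the planning horizon. At $\alpha=1$ even convergence can fail.

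Theorem 5.1 of Fudenberg and Levine gives convergence to Nash equilibrium when terminal nodes are observed and lifetimes grow much faster than patience. Fudenberg and He [2018] adapted it to geometric lifetimes. The strongest earlier result is that of Fudenberg and He [2026a, Theorem 2 and Proposition 5]. They removed the restriction on the order of limits, and allowed priors comparable to finite mixtures of products of Dirichlet distributions. They retain the assumption that the whole path of play is observed, as does their work on equilibrium selection [2026b]. Our theorem contains these Nash convergence results as special cases.

We borrow two ideas from Fudenberg and He [2026a]. One is to bound a player's subjective regret by that of a simple sampling rule, and the other is to divide her life into phases in which sample sizes at most double. Their proof requires the posterior weight near the truth to stay bounded away from zero, which fails even in a three-bidder auction. We replace that step by a sharper consequence of optimality, which develops the hypothesis-testing argument in Lemma 5.3 of Fudenberg and Levine.

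The extension to coarse feedback was proposed by Clark, Fudenberg and He [2022, Section 4 of the January version]. They conjectured that limits of steady states are Nash whenever players observe their own payoffs. They require only that prior densities be positive in the interior, and an example of Fudenberg and He [2026a, Section 6] shows that this is too weak even when terminal nodes are observed. In that example, correlation built into the prior makes observations increasingly discourage experiments.

This leaves open whether coarse feedback does any harm when priors are well behaved. We show that it does not if at most one move by a player's opponents occurs on each path. With two such moves, the feedback itself can produce the discouraging drift, for every prior in the class used by Fudenberg and Levine.

## 2. The Stage Game

The stage game is finite and has perfect recall. Nature's probabilities are known.[1] Player $i$ has pure strategy set $S_i$, and $\Pi_{-i}$ is the set of her opponents' behavior strategy profiles. Except in examples, payoffs are normalized to lie in $[0,1]$.

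As in Fudenberg and Kamada [2015], player $i$ has a partition $C_i$ of the terminal nodes, whose cells we call signals. After each match she sees the signal containing the realized terminal node. Her payoff is constant on each cell.

A *feedback law* is a vector $q=(q_s)_{s\in S_i}$ in $Q_i=\Delta(C_i)^{S_i}$, giving the distribution of signals under each of her strategies. Write $\phi_i(\pi_{-i})$ for the law generated by $\pi_{-i}$. By Kuhn's theorem we may use the same notation for mixed strategies. A feedback law determines the expected payoff $u_s(q)$ of each strategy $s$, and its *regret*

$$\Delta_s(q)=\max_{s'}u_{s'}(q)-u_s(q).$$

A *prior* is any Borel probability measure $\mu_i$ on $Q_i$. Beliefs over $\Pi_{-i}$, or over another parameter space, are identified with the prior they induce. A prior is *bounded* if it comes from a density on $\Pi_{-i}$ that is bounded above and away from zero. This is the class used by Fudenberg and Levine.

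## 3. Steady States

Each role is filled by a continuum of players, who are rematched at random every period. A player survives from one period to the next with probability $\gamma\in(0,1]$, and lives at most $T\le\infty$ periods. We require the expected lifetime

$$\Lambda=\sum_{t=1}^T\gamma^{t-1}$$

to be finite. Deterministic lifetimes are the case $\gamma=1$, and geometric lifetimes are the case $T=\infty$.

A history $y=(s_1,c_1,\dots,s_t,c_t)$ lists a player's past strategies and signals. A rule maps histories to strategies. Given the rule, let $P_q$ be the distribution of histories when the feedback law is $q$. A mixed profile $\bar\theta$ is a *steady state* for given rules if, for all $i$ and $s\in S_i$,

$$\bar\theta_i(s)=\frac1\Lambda\sum_{t=1}^T\gamma^{t-1}P_{p}(s_t=s),\qquad\text{where } p=\phi_i(\bar\theta_{-i}). \tag{3.1}$$

The right side is continuous in $\bar\theta$, so steady states exist by Brouwer's theorem.

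## 4. Value Maximization and Regular Beliefs

Players have discount factor $\delta\in(0,1]$, and we set $\beta=\delta\gamma$. Let $P_\mu$ be the joint distribution obtained by drawing $q$ from the prior and then drawing histories from $P_q$. From now on, each population uses a rule that maximizes expected discounted payoffs. Equivalently, it minimizes

$$E_\mu\sum_{t=1}^T\beta^{t-1}\Delta_{s_t}(q). \tag{4.1}$$

Such a rule remains optimal after every history of positive prior probability. The *planning horizon* is

$$H=\sum_{t=1}^T\beta^{t-1}\le\Lambda .$$

It tends to infinity whenever $\delta\to1$, $\gamma\to1$ and $T\to\infty$, whatever their relative rates.

To state our condition on priors, let $d$ be the Hellinger distance,

$$d(p_s,q_s)^2=\sum_c\left(\sqrt{p_s(c)}-\sqrt{q_s(c)}\right)^2\le2.$$

For $n\in[1,\infty)^{S_i}$, put $\|n\|=\max_sn_s$ and

$$B(p,n)=\{q:\ n_s\,d(p_s,q_s)^2\le2\text{ for all }s\}.$$

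These are the laws that are hard to distinguish from $p$ with $n_s$ trials of each strategy $s$.

**Definition 4.1:** Let $\alpha\ge0$. A prior $\mu$ is *$\alpha$-regular on* $W\subset Q_i$ if there is a $D\ge1$ such that

$$\mu(B(p,n))\le DK^D\|n\|^\alpha\,\mu(B(p,Kn)) \tag{4.2}$$

for all $p\in W$, all $n$ and all $K\ge1$. It is *regular* if it is $\alpha$-regular on $\phi_i(\Pi_{-i})$ for some $\alpha<1$.[2]

With $\alpha=0$, doubling every sample size reduces the prior mass of the plausible laws by at most a constant factor. A positive $\alpha$ lets this factor grow with experience. Since $B(p,\mathbf 1)=Q_i$, inequality (4.2) implies

$$\mu(B(p,K\mathbf 1))\ge D^{-1}K^{-D}. \tag{4.3}$$

In particular, every history that is possible under $p$ has positive prior probability.

To see why we allow $\alpha>0$, consider three bidders who bid 0 or 1, with ties broken by a fixed priority order. The middle bidder has a uniform prior on the probabilities $x_1,x_2$ that her higher and lower ranked rivals bid 0. In truth $x_1=1$ and $x_2=0$, so she would win by bidding 1. If she bids 0 for $n$ periods and sees only the winning bid, her posterior is proportional to $(1-x_1x_2)^n$. The probability she assigns to $x_1>1/2$ is then of order $1/\log n$.

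## 5. Active Learning and Nash Equilibrium

We now show that regular priors lead to Nash equilibrium, with no further assumption on what players observe.

**Theorem 5.1:** *Let $\alpha<1$, and suppose each $\mu_i$ is $\alpha$-regular on a set $W_i$. There are constants $A,\kappa>0$ with the following property. For all $(\delta,\gamma,T)$ and all optimal rules, every steady state with $\phi_i(\bar\theta_{-i})\in W_i$ for all $i$ satisfies*

$$\max_{s\in S_i}u_i(s,\bar\theta_{-i})-u_i(\bar\theta)\le AH^{-\kappa}\qquad\text{for all }i.$$

*In particular, if priors are regular, every accumulation point of steady states as $H\to\infty$ is a Nash equilibrium.*

Because the bound is uniform, it also applies to iterated limits in either order. The next theorem, proved in Appendix C, gives conditions under which priors are regular.

**Theorem 5.2:** *Player $i$'s prior is regular in each of cases (a)–(d).*

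*(a) She observes the terminal node. Her prior has a density, bounded above and away from zero, relative to a finite mixture of products of Dirichlet distributions on $\Pi_{-i}$.*

*(b) Her prior is bounded, and each signal probability is a product of nonnegative affine functions of $\pi_{-i}$. This holds for every partition if each path contains at most one move by her opponents.*

*(c) The game and partition are arbitrary. Her prior has a density, bounded above and away from zero, on the set $\Delta(\times_{j\ne i}S_j)$ of possibly correlated distributions of opponents' strategies.*

*(d) Her prior is bounded, and the game is a first-price auction with known values, a finite set of bids, and ties broken by a fixed priority order. She sees only the winning bid and whether she won.*

*(e) In any game, let $g$ be any probability density on $\Pi_{-i}$ and let $0<\eta<1$. There is a probability density $\tilde g\ge(1-\eta)g$ that is regular for every partition.*

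Case (a) recovers the Nash convergence results of Fudenberg and He [2026a]. Case (b) includes all two-player simultaneous-move games and all signaling games, with any feedback. In a two-player game, case (c) simply places the prior on the opponent's mixed strategies. By (e), regular priors are dense in total variation among priors with densities.

The proof of Theorem 5.1 rests on four lemmas, which we discuss here and prove in Appendix B. Fix a player, drop the subscript $i$, and fix a true law $p\in W$. The letter $A$ denotes constants that depend only on $\alpha,D,|S|,|C|$ and may change from line to line. We may assume that $H$ exceeds such a constant, since otherwise the theorem is trivial. Set

$$\kappa=\frac{1-\alpha}{50+6D},\qquad \rho=\frac{5+\alpha}6,\qquad L=H^\kappa,\qquad M=\lceil H^\rho\rceil .$$

These choices give

$$\kappa\le\tfrac1{50},\qquad \rho\ge\tfrac56,\qquad\rho+2\kappa<1,\qquad(6+5D)\kappa\le\rho-\alpha. \tag{5.1}$$

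Some strategy has zero regret. Hence one of the intervals $(j/L,(j+1)/L]$, for $0\le j<|S|$, contains none of the numbers $\Delta_s(p)$. Fix such a $j$, and call $s$ *good* if $\Delta_s(p)\le j/L$ and *bad* otherwise. Under $p$, every good strategy has regret at most $|S|/L$ and earns at least $1/L$ more than every bad one.

Let $\mu_t$ be the posterior after $t$ periods, and let $N_s(t)$ count the uses of $s$ in those periods. The *subjective regret* in period $t$ is $\bar\Delta_t=\int\Delta_{s_t}\,d\mu_{t-1}$. Optimality makes it small on average under the prior. The first lemma says that it is also small under the truth.

**Lemma 5.3:** *With $P_p$-probability at least $1-A/H$, for all $1\le t\le T$,*

$$\sum_{\tau\le t}\bar\Delta_\tau\le A\left(tH^{-1/3}+H^{2/3}\log(tH)\right).$$

The second lemma says that a player learns the payoff of any strategy she uses often. It plays the role that the result of Diaconis and Freedman [1990] plays for Fudenberg and Levine.

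**Lemma 5.4:** *With $P_p$-probability at least $1-A/H$, for all $t\le T$ and all $s$ with $N_s(t)\ge1$,*

$$\left|\int u_s\,d\mu_t-u_s(p)\right|\le A\sqrt{\log(tH)/N_s(t)} .$$

These two lemmas use only (4.3). They leave open the possibility that a player never tries a good strategy and never suspects that she should. To exclude this, we first bound the probability that she herself assigns to such a mistake. Let

$$V=\{q:\ |u_s(q)-u_s(p)|\le1/(8L)\text{ for all }s\}.$$

**Lemma 5.5:** *For every history $y$ with $P_\mu(y)>0$,*

$$P_\mu\big(q\in V,\text{ and at least }7M\text{ bad plays in the next }\lfloor H\rfloor\text{ periods}\ \big|\ y\big)\le AL^4/M.$$

The reason is that the player could run a short test of whether payoffs are close to those under $p$. She could then follow her original rule, abandoning it only if the test accepts and the rule keeps choosing bad strategies. The test takes only about $L^3$ periods, so an optimal rule can leave little to be gained in this way.

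The last lemma passes from the player's probabilities to the true ones. Regularity limits the cost of this step to $H^\alpha$ times a power of $L$, which the factor $1/M$ absorbs because $\alpha<1$.

**Lemma 5.6:** *With $P_p$-probability at least $1-A/L$, there are at most $7ML$ bad plays in the first $\lfloor H\rfloor$ periods.*

The theorem now follows by induction on age. A player who has mostly used good strategies knows the payoff of one of them. Any familiar bad strategy therefore carries subjective regret, so she goes on mostly using good strategies.

**Proof of Theorem 5.1:** Consider the event on which the conclusions of Lemmas 5.3, 5.4 and 5.6 hold. It has probability at least $1-A/L$. Let $X(t)$ count the bad plays in the first $t$ periods. We claim that on this event

$$X(t)\le t/L\qquad\text{for }\lfloor H\rfloor\le t\le T. \tag{5.1.1}$$

By (5.1), $7ML\le\lfloor H\rfloor/(2L)$, which proves the case $t=\lfloor H\rfloor$.

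Now let $t>H$, and suppose the claim holds at earlier dates. Consider a bad play in a period $\tau$ with $H<\tau\le t$. By the induction hypothesis, some good strategy $s'$ has

$$N_{s'}(\tau-1)\ge\frac{\tau-1}{2|S|}\ge\sqrt\tau .$$

Suppose that also $N_{s_\tau}(\tau-1)\ge\sqrt\tau$. By Lemma 5.4, the posterior mean payoffs of $s'$ and $s_\tau$ are each in error by at most $A\tau^{-1/4}\sqrt{\log\tau}\le1/(4L)$. Therefore

$$\bar\Delta_\tau\ge\int(u_{s'}-u_{s_\tau})\,d\mu_{\tau-1}\ge\frac1{2L}.$$

At most $|S|(\sqrt t+1)$ periods $\tau\le t$ have $N_{s_\tau}(\tau-1)<\sqrt\tau$. It follows that

$$X(t)\le7ML+|S|(\sqrt t+1)+2L\sum_{\tau\le t}\bar\Delta_\tau .$$

The first term is at most $t/(2L)$. By Lemma 5.3 and $t>H$, the other two sum to at most $AtLH^{-1/3}\log H\le t/(2L)$. This proves (5.1.1).

On the event, then, $X(t)\le(t+H)/L$ for every $t\le T$. Good plays have regret at most $|S|/L$, and all plays have regret at most 1. Hence

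$$E_p\sum_{\tau\le t}\Delta_{s_\tau}(p)\le A(t+H)/L\qquad\text{for all }t\le T. \tag{5.1.2}$$

Take $p=\phi_i(\bar\theta_{-i})$, and average (5.1.2) over the length $t$ of the player's life. This length is independent of her play and has mean $\Lambda\ge H$. By (3.1),

$$\sum_s\bar\theta_i(s)\Delta_s(p)\le\frac{A(\Lambda+H)}{\Lambda L}\le2AH^{-\kappa}.$$

The left side is population $i$'s gain from deviating. Taking the largest $A$ and the smallest $\kappa$ over the players completes the proof. ∎

## 6. Conclusion

Two questions remain about the hypotheses of Theorem 5.1. Could the exponent be raised to one? Could regularity be dropped when priors are bounded? We answer both in the negative with a pair of games.

In both games nature tosses a fair coin, player 1 chooses Out, $E_1$ or $E_2$, and player 2 chooses Open or Shut. A further move determines a number $j$.

* In the *three-player game*, player 3 chooses $j\in\{0,1,2\}$.
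* In the *two-player game*, player 2 moves again after Open and chooses $j\in\{0,1,2,3\}$. After Shut we set $j=0$.

During play nobody sees the coin or another player's move. Player 2 earns 1 for choosing Open. Whoever chooses $j$ earns a further 1 for choosing $j=0$. These players have no other payoffs, and they observe the terminal node.

Call the match a *success* if player 2 chooses Open and the coin shows heads. Player 1 earns 0 from Out. If she enters, by choosing $E_1$ or $E_2$, she earns 3 from a success and $-1$ from a failure. She also pays a penalty of 1 if she chooses $E_1$ and $j=1$, or if she chooses $E_2$ and $j\ge2$.

After entering, she sees $j$ and whether the match was a success. After Out, she sees the number $j$ if player 2 chose Open, and the number 0 if he chose Shut.

**Theorem 6.1:** *Fix any bounded priors in either game. There is an integer $m$ such that, for all $(\delta,\gamma,T)$, every steady state has*

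$$\bar\theta_1(\mathrm{Out})\ge2^{-m}(1-m/\Lambda),$$

*although entering earns 1 more than Out. Thus no accumulation point of steady states as $\Lambda\to\infty$ is a Nash equilibrium.*

*In the three-player game, all steady states give player 1 the same feedback law $p^*$, and her prior is 1-regular on $\{p^*\}$.*

The proof is in Appendix D. While player 1 stays out she sees only zeros, which she increasingly attributes to Shut. She also expects that a nonzero signal will eventually suggest which way of entering is cheaper. After a few unlucky entries she always prefers to wait for that signal, and it never comes.

The other players' priors are regular by Theorem 5.2(a), so Theorem 5.1 is false with $\alpha=1$.

The failure can also occur when a player sees nothing but her own payoff. In the two-player game, add $10j$ to player 1's payoff at every terminal node. This changes no regrets, and given her action it makes her payoff equivalent to her signal. On the other hand, if player 2's two moves are merged into one, Theorem 5.2(b) restores Nash convergence for all bounded priors in the new tree.

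We have not optimized the exponent $\kappa$. Nor do we claim that regularity is necessary in each particular game, since beliefs may drift in directions that do not affect best responses.

## ENDNOTES

[1] Unknown moves by nature can be treated as moves of an opponent whose strategy is fixed. Populations may also mix among optimal rules, since (5.1.2) holds uniformly over those rules.

[2] Bounds on ratios of prior masses are familiar from the theory of posterior contraction; see Ghosal, Ghosh and van der Vaart [2000]. The behavior of posteriors among observationally equivalent parameters is studied by Watanabe [2009].

[3] The averaging argument goes back to Aghion, Bolton, Harris and Jullien [1991], and the sampling rule is the benchmark used by Fudenberg and He [2026a].

[4] Blum and Kalai [1999] use the same contraction to study universal portfolios.

[5] This geometric series is patterned on the construction of weights by Rubio de Francia [1984].

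## APPENDIX A

We use the following standard properties of Hellinger distance. Total variation distance is at most $d$, so $|u_s(p)-u_s(q)|\le d(p_s,q_s)$. The square $d^2$ is at most the $\ell_1$ distance, and at most the Kullback–Leibler divergence $\mathrm{KL}$. It is subadditive over independent draws, and it does not increase when outcomes are pooled.

If $\hat q$ is the empirical distribution of $j$ independent draws from $q_s$, the method of types (Cover and Thomas [2006, Section 11.2]) gives

$$\Pr\big(j\,\mathrm{KL}(\hat q\,\|\,q_s)>x\big)\le(j+1)^{|C|}e^{-x}. \tag{A.1}$$

Also, $\beta\ge1-1/H$, so $\beta^H\ge1/4$ when $H\ge2$.

**Lemma A.1:** *At any age there is a continuation rule whose expected discounted regret is at most $R=3|S|H^{2/3}$ under every $q$.*[3]

**Proof:** Try each strategy $m=\lceil H^{2/3}\rceil$ times, and then always play the one with the highest mean payoff. Each sample mean has expected absolute error at most $1/(2\sqrt m)$, so the chosen strategy has expected regret at most $|S|/\sqrt m$. The remaining discount weights sum to at most $H$. The total is at most $|S|m+H|S|/\sqrt m\le R$. ∎

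We call this the *sampling rule*. We also use repeatedly that regrets are nonnegative. Delaying a sequence of plays, or cutting it off at age $T$, therefore cannot increase its discounted regret.

**Lemma A.2:** *Let $\Omega\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $\phi:\Omega\to Q$, and let $\nu$ be a probability measure with a density on $\Omega$. Suppose this density and every signal probability are products of at most $\ell$ nonnegative continuous concave functions, where $\ell\ge1$. Then $\nu$ is 0-regular on $\phi(\Omega)$.*

**Proof:** Fix $\omega,\omega'\in\Omega$, and let $\omega_\lambda=(1-\lambda)\omega+\lambda\omega'$ for $0<\lambda\le1/2$. Any product $f$ of the stated kind is log-concave, and satisfies

$$f(\omega_{1/2})\ge2^{-\ell}f(\omega),\qquad f(\omega_\lambda)\ge\lambda^\ell f(\omega').$$

Fix a strategy, and write $p,q,q_\lambda$ for its signal distributions at $\omega,\omega',\omega_\lambda$. On the support of $p$, put $v=\sqrt{q/p}$. Then $q_{1/2}/p\ge\max(v,2^{-\ell})$ and $q_\lambda/p\ge(q_{1/2}/p)^{2\lambda}$. Hence

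$$\log(p/q_\lambda)\le2\lambda\min(-\log v,\ell)\le2\lambda\left[(1-v)+4\ell(1-v)^2\right].$$

For $v\le1/2$ the last step is immediate. For $v\ge1/2$ it follows from $-\log v\le(1-v)+(1-v)^2/v$.

Under $p$, the mean of $1-v$ is $d(p,q)^2/2$, and the mean of $(1-v)^2$ is at most $d(p,q)^2$. Thus

$$d(p,q_\lambda)^2\le\mathrm{KL}(p\,\|\,q_\lambda)\le9\ell\lambda\,d(p,q)^2 .$$

Take $\lambda=1/(9\ell K)$. The contraction $\omega'\mapsto\omega_\lambda$ sends the preimage of $B(\phi(\omega),n)$ into that of $B(\phi(\omega),Kn)$. It multiplies volume by $\lambda^k$ and the density by at least $\lambda^\ell$. This gives (4.2) with $\alpha=0$.[4] ∎

## APPENDIX B

We realize $P_q$ by drawing, for each $s$, an infinite list of independent signals with distribution $q_s$. The $j$th use of $s$ reveals the $j$th entry of its list. Let $\hat q_{s,j}$ be the empirical distribution of the first $j$ entries.

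Call a history *ordinary* if $p_{s_\tau}(c_\tau)\ge1/(H\tau^2)$ in each of its periods $\tau$. With $P_p$-probability at least $1-2|C|/H$, all of a player's histories are ordinary.

**Lemma B.1:** *There is a constant $A_1$ such that $P_p(y)\le(tH)^{A_1}P_\mu(y)$ for every ordinary history $y$ of length $t\ge1$.*

**Proof:** Let $q\in B(p,32Ht^4\mathbf 1)$. For each observation $(s,c)$ in $y$,

$$\left|\sqrt{q_s(c)}-\sqrt{p_s(c)}\right|\le\frac1{4t^2\sqrt H}\le\frac{\sqrt{p_s(c)}}{4t}.$$

Thus $P_q(y)\ge(1-1/(4t))^{2t}P_p(y)\ge P_p(y)/2$. Integrate over these $q$ and apply (4.3). ∎

**Proof of Lemma 5.3:** Divide life into blocks of $\lceil H\rceil$ periods. Consider any period, and condition on the history before it. By optimality, Lemma A.1 and $\beta^H\ge1/4$, the $P_\mu$-expected sum of $\bar\Delta_\tau$ from that period to the end of its block is at most $4R$.

We now use the moment argument of Khas'minskii [1959]. If $Y$ is the sum of $\bar\Delta_\tau$ over a block, then

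$$Y^k\le k!\sum_{\tau_1\le\dots\le\tau_k}\bar\Delta_{\tau_1}\cdots\bar\Delta_{\tau_k}.$$

Each $\bar\Delta_\tau$ is known before period $\tau$. Conditioning successively, starting with the last index, gives $E_\mu[Y^k\mid y]\le k!(4R)^k$, where $y$ is the history before the block. So $E_\mu[e^{Y/(8R)}\mid y]\le2$.

Multiplying over blocks and using Markov's inequality,

$$P_\mu\Big(\sum_{\tau\le t}\bar\Delta_\tau\ge8R(\lceil t/H\rceil+x)\Big)\le e^{-x}.$$

Take $x=(A_1+2)\log(tH)$. By Lemma B.1, the ordinary histories of length $t$ in this event have $P_p$-probability at most $(tH)^{-2}$. Sum over $t$. ∎

**Proof of Lemma 5.4:** By (A.1), with $P_p$-probability at least $1-A/H$, all histories are ordinary and

$$j\,\mathrm{KL}(\hat q_{s,j}\,\|\,p_s)\le(|C|+2)\log(jH)\qquad\text{for all }s\text{ and }j. \tag{B.1}$$

Consider a history $y$ of length $t$ on this event, with counts $N_s$ and empirical distributions $\hat q_s$. For any $s$ that has been used,

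$$\frac{P_q(y)}{P_p(y)}=\exp\sum_{s':N_{s'}>0}N_{s'}\big[\mathrm{KL}(\hat q_{s'}\|p_{s'})-\mathrm{KL}(\hat q_{s'}\|q_{s'})\big]\le(tH)^Ae^{-N_sd(\hat q_s,q_s)^2}.$$

Bayes' rule and Lemma B.1 now give

$$\int e^{N_sd(\hat q_s,q_s)^2}\,d\mu_t\le(tH)^A.$$

By Jensen's inequality, $\int d(\hat q_s,q_s)\,d\mu_t\le A\sqrt{\log(tH)/N_s}$. By (B.1), $d(\hat q_s,p_s)$ obeys a bound of the same form. The triangle inequality finishes the proof. ∎

**Proof of Lemma 5.5:** Condition on $y$ and number the remaining periods from 1. Let $\tau_j$ be the period of the $jM$th bad play under the optimal rule. Set $\tau_0=0$, and $\tau_j=\infty$ if there is no such play.

Consider a test that tries each strategy $m=\lceil L^3\rceil$ times. It accepts if, for every $s$, the mean payoff of $s$ is within $1/(4L)$ of $u_s(p)$. Let $a(q)$ be its acceptance probability. By Hoeffding's inequality, the probability that some sample mean differs from its expectation by more than $1/(8L)$ is at most $2|S|e^{-L/32}\le1/H$.

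Define $V'$ as we did $V$, with tolerance $3/(8L)$. Then $a(q)\ge1/2$ on $V$ and $a(q)\le1/H$ off $V'$. On $V'$, every bad strategy has $\Delta_s(q)\ge1/(4L)$. Put

$$x_j=E\left[a(q)\,\beta^{\tau_j};\ \tau_j<\infty\right].$$

For each $j$, consider the following deviation. Run the test, and then follow the optimal rule as if the test periods had not occurred. If the test accepted and this rule makes its $jM$th bad play, switch to the sampling rule. The deviation refers to the fixed law $p$, but it is a feasible rule, so it cannot beat the optimal one.

The test costs at most $|S|m$. Given $q$, its result is independent of the subsequent play of the optimal rule. The delay does not increase later discounted regret. Comparing the two rules therefore gives

$$E\Big[a(q)\sum_{t>\tau_j}\beta^{t-1}\Delta_{s_t}(q)\Big]\le|S|m+Rx_j .$$

If $q\in V'$ and $\tau_{j+1}<\infty$, the sum is at least $\beta^{\tau_{j+1}}M/(4L)$. So the left side is at least $(x_{j+1}-1/H)M/(4L)$. By (5.1), $4LR/M\le H^{-1/7}$ for large $H$. Hence

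$$x_{j+1}\le AL^4/M+H^{-1/7}x_j .$$

Since $x_0\le1$, seven iterations give $x_7\le AL^4/M$. Finally, $\beta^H\ge1/4$ and $a\ge1/2$ on $V$, so the probability that $q\in V$ and $\tau_7\le H$ is at most $8x_7$. ∎

**Proof of Lemma 5.6:** For $n\in\{1,2,4,\dots\}^S$, say that period $t\le H$ is in *phase* $n$ if

$$n_s\le N_s(t-1)+1<2n_s\qquad\text{for all }s.$$

Only phases with $\|n\|\le H$ occur, and there are at most $(1+\log_2H)^{|S|}\le L$ of them. Fix one.

Let $G$ be the event that $d(\hat q_{s,n_s-1},p_s)^2\le L/n_s$ for every $s$ with $n_s\ge2$. Let $F$ be the event that $G$ holds and phase $n$ contains at least $7M$ bad plays. Write $\zeta=H^{|C|}e^{-L/2}$, which vanishes faster than any power of $H$. By (A.1), $P_p(G)\ge1-|S|\zeta$. It is therefore enough to prove $P_p(F)\le A/L^2$, and then sum over phases.

Put $n'_s=\max(1,n_s/(2L))$, and define

$$B^+=B(p,n'),\qquad B^-=B(p,2L^5n').$$

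If $q\notin B^+$, some $s$ has $n'_s>1$ and $d(p_s,q_s)^2>4L/n_s$. On $G$ this forces $d(\hat q_{s,n_s-1},q_s)^2>L/n_s$, so $P_q(G)\le\zeta$. By (4.3), $\mu(B^+)\ge D^{-1}H^{-D}\ge\zeta$. Thus

$$P_\mu(G)\le2\mu(B^+).$$

If phase $n$ begins, the history at its start determines whether $G$ holds. Apply Lemma 5.5 at each such history that satisfies $G$. These histories are mutually exclusive, so

$$P_\mu(F\text{ and }q\in V)\le A(L^4/M)\,\mu(B^+). \tag{B.2}$$

Now let $q\in B^-$. Then $d(p_s,q_s)^2\le2/(L^4n_s)$ for all $s$, and in particular $q\in V$. The event $F$ depends only on the first $2n_s$ entries of each list, because phase $n$ cannot occur once some $N_s+1$ reaches $2n_s$. Subadditivity of $d^2$ therefore gives $|P_p(F)-P_q(F)|\le2\sqrt{|S|}/L^2$.

Average this inequality over $B^-$, and use (B.2), (4.2) and (5.1) in turn:

$$P_p(F)\le\frac{2\sqrt{|S|}}{L^2}+\frac{AL^4}M\,\frac{\mu(B^+)}{\mu(B^-)}\le\frac A{L^2}+AL^{4+5D}H^{\alpha-\rho}\le\frac A{L^2}.\qquad∎$$

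## APPENDIX C

**Proof of Theorem 5.2:** Inequality (4.2) is preserved, with a new $D$, by taking finite mixtures. It is also preserved by multiplying the prior by a function bounded above and away from zero. We may therefore work with a product of Dirichlet distributions in (a), and with uniform priors in (b)–(d).

**(a)** Let $p=\phi_i(\pi)$ and $q=\phi_i(\pi')$. Write $p_s(x),q_s(x)$ for the probabilities of reaching node $x$ under $s$. For an opponent's information set $h$, let $e_h=d(\pi(h),\pi'(h))$.

The quantity $\sqrt{p_s(x)q_s(x)}$ exceeds its sum over the immediate successors of $x$ by $\sqrt{p_s(x)q_s(x)}\,e_h^2/2$ if $x\in h$. The excess is zero at the nodes of player $i$ and of nature. Summing over the tree,

$$d_s^2:=d(p_s,q_s)^2=\sum_h\sum_{x\in h}\sqrt{p_s(x)q_s(x)}\;e_h^2 .$$

Let $\bar d_s^{\,2}=\sum_h\sum_{x\in h}p_s(x)e_h^2$. We have $|\sqrt{q_s(x)}-\sqrt{p_s(x)}|\le d_s$ and $e_h^2\le2$. The Cauchy–Schwarz inequality then gives $|d_s^2-\bar d_s^{\,2}|\le\sqrt{2k}\,d_s\bar d_s$, where $k$ is the number of nodes. So $d_s$ and $\bar d_s$ agree up to constant factors.

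It follows that $\max_sn_sd_s^2$ is comparable to $\max_hm_he_h^2$, where $m_h=\max_sn_s\sum_{x\in h}p_s(x)$. Thus the preimage of $B(p,n)$ lies between two products of Hellinger balls with radii proportional to $m_h^{-1/2}$. (A ball of infinite radius is the whole simplex.) It remains to show that dividing a radius by $\sqrt K$ reduces its Dirichlet measure by at most a constant times a power of $K$.

Consider a Dirichlet distribution with parameters $k_a>0$, and let $a_0$ be a most likely action under $\pi(h)$. Use the coordinates $\xi_a=\sqrt{\pi'(a)}$ for $a\ne a_0$. A ball of small radius $r$ lies between two cubes with the same center and with sides proportional to $r$, each intersected with the nonnegative orthant. On these cubes the density is comparable to $\prod_{a\ne a_0}\xi_a^{2k_a-1}$. The measure of the ball is therefore comparable to

$$\prod_{a\ne a_0}r\left(r+\sqrt{\pi(a)}\right)^{2k_a-1},$$

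uniformly in $\pi$. Balls of larger radius have measure bounded away from zero. This gives the required bound, so the prior is 0-regular.

**(b)** Apply Lemma A.2 with $\Omega=\Pi_{-i}$. If each path contains at most one move by an opponent, every terminal probability is affine in $\pi_{-i}$, and hence so is every signal probability.

**(c)** Apply Lemma A.2 with $\Omega=\Delta(\times_{j\ne i}S_j)$. Signal probabilities are linear on this set, and it contains all independent profiles.

**(d)** Label the bids $0,\dots,\bar b$. Number the opponents $1,\dots,J$ in decreasing priority, and suppose the first $k$ outrank player $i$. Let $F_j$ be the distribution function of opponent $j$'s bid. For $b\ge1$, put

$$\xi_{j,b}=F_j(b-1)/F_j(b),\qquad w_{j,b}=\xi_{1,b}\cdots\xi_{j,b}.$$

Set $w_{0,b}=1$ for all $b$, and $w_{j,0}=0$ for $j\ge1$. Under the uniform prior $\mu$, the $\xi_{j,b}$ are ratios of successive uniform order statistics. They are therefore independent, with densities $b\xi^{b-1}$.

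The probability that no opponent bids above $b$ is $G(b)=\prod_{b'>b}w_{J,b'}$. A bid of $b$ wins with probability $G(b)w_{k,b}$. It loses at price $b$ with probability $G(b)(1-w_{k,b})$, and loses at price $b'>b$ with probability $G(b')(1-w_{J,b'})$.

Fix a positive integer $m$, and use the coordinates $v_{j,b}=w_{j,b}^{1/m}$ on the convex set

$$\Omega=\prod_{b=1}^{\bar b}\{1\ge v_{1,b}\ge\dots\ge v_{J,b}\ge0\}.$$

Every signal probability is a product of the concave functions $v_{j,b}$ and $1-v_{j,b}^m$, or is constant. The image of $\Omega$ is compact and contains the laws of all totally mixed profiles, so it contains $\phi_i(\Pi_{-i})$.

Let $\nu$ have density proportional to $\prod_bv_{J,b}^{mb-1}$. By Lemma A.2, $\nu$ is 0-regular. A change of variables shows that $d\mu/d\nu$ is a constant multiple of

$$f=\prod_{b=1}^{\bar b}\prod_{j=1}^{J-1}v_{j,b}^{-1}\ge1 .$$

In the rest of this case, constants may depend on $m$. Since $\phi_i$ is Lipschitz on $\Pi_{-i}$ and $d^2$ is at most the $\ell_1$ distance, $\mu(B(p,n))\ge\|n\|^{-J\bar b}/A$. The probability that some $\xi_{j,b}$ is below $\epsilon$ is at most $J\bar b\epsilon$. Take $\epsilon$ to be a small constant multiple of $\|n\|^{-J\bar b}$. Then at least half the mass of $B(p,n)$ lies where every $\xi_{j,b}\ge\epsilon$, and there $f\le\epsilon^{-J^2\bar b/m}$.

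With $\alpha=J^3\bar b^2/m$, we obtain

$$\mu(B(p,n))\le A\|n\|^\alpha\nu(B(p,n))\le AK^A\|n\|^\alpha\nu(B(p,Kn))\le AK^A\|n\|^\alpha\mu(B(p,Kn)).$$

As $m$ is arbitrary, $\mu$ is $\alpha$-regular for every $\alpha>0$.

**(e)** Fix a partition $C$, and let $K$ and all the $n_s$ be powers of 2. Give $\Pi_{-i}$ the pseudometric

$$d_n(\pi,\pi')=\max_s\sqrt{n_s/2}\;d\big(\phi_i(\pi)_s,\phi_i(\pi')_s\big).$$

The preimages of $B(\phi_i(\pi),n)$ and $B(\phi_i(\pi),Kn)$ are the balls around $\pi$ of radii 1 and $K^{-1/2}$.

Put $r=K^{-1/2}/2$, and choose a maximal set of *centers* at mutual distances greater than $r$. The pseudometric comes from a norm on $\mathbb R^{S\times C}$, applied to square roots of probabilities. Comparing volumes shows that any point has at least one and at most $(9\sqrt K)^{|S||C|}$ centers within distance 2.

Define a Markov kernel as follows. From $\pi'$, choose one of those centers uniformly. Then draw a point from Lebesgue measure on $\Pi_{-i}$, conditioned on the ball of radius $r$ around the center. This ball has positive measure because $\phi_i$ is continuous.

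If $d_n(\pi,\pi')\le1$, some center within $r$ of $\pi$ is among the choices. So the kernel moves from $\pi'$ to within $K^{-1/2}$ of $\pi$ with probability at least $(9\sqrt K)^{-|S||C|}$.

Let $\mathcal K$ be the mixture of these kernels over all $C$, $n$ and $K$, with weights proportional to the summable family $K^{-1}\prod_sn_s^{-1/(2|S|)}$. Define[5]

$$\tilde g=(1-\eta)\sum_{j\ge0}\eta^j\,g\mathcal K^j=(1-\eta)g+\eta\,\tilde g\mathcal K .$$

This is an absolutely continuous probability measure. Each weight is at least a constant times $K^{-1}\|n\|^{-1/2}$. Hence $\tilde g\ge\eta\,\tilde g\mathcal K$ gives (4.2) with $\alpha=1/2$, for every partition, whenever $K$ and the $n_s$ are powers of 2. For general values, round each $n_s$ down and $2K$ up to powers of 2. ∎

## APPENDIX D

**Proof of Theorem 6.1:** The opponents' payoffs depend only on their own moves, so they always choose Open and $j=0$.

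Describe player 1's uncertainty by three numbers. Let $x$ be the probability of Open. Let $w$ be the probability of $j\ne0$ when that choice is made, and let $v$ be the probability of $j=1$ given $j\ne0$. Write $k$ for the number of nonzero values of $j$, and $e$ for the overall probability that $j\ne0$. Thus $(k,e)=(2,w)$ in the three-player game, and $(k,e)=(3,xw)$ in the two-player game.

Under the uniform prior, $x$, $w$ and $v$ are independent. Here $x$ is uniform, $w$ has density $kw^{k-1}$, and $v$ has the Beta$(1,k-1)$ distribution. The expected payoffs from entering are

$$u_{E_1}=2x-1-ev,\qquad u_{E_2}=2x-1-e(1-v).$$

In particular $\Delta_{\rm Out}\le\mathbf 1\{x>1/2\}$. The true values are $x=1$ and $w=0$, at which entering pays 1.

*Step 1: The value of waiting.* Consider a history with $n$ plays of Out, all showing 0, and $m$ entries, all showing failure and $j=0$. Its likelihood is $(1-xw)^nf^m$, where $f$ does not depend on $v$ and

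$$1-x/2-w\le f\le1-x/2.$$

Let $E$ denote posterior expectation, and put $\Delta_*=\min(\Delta_{E_1},\Delta_{E_2})$. Then

$$\Delta_{E_1}-\Delta_*=e(2v-1)^+,\qquad\Delta_{E_2}-\Delta_*=e(1-2v)^+ .$$

The prior is bounded and the likelihood does not involve $v$. So there is an $\eta>0$, depending only on the prior, such that

$$E[\Delta_{E_r}-\Delta_*]\ge2\eta\,E[e]\qquad\text{for }r=1,2. \tag{D.1}$$

Fix an integer $\ell\ge\eta^{-2}$, and suppose an optimal rule plays $E_r$ at this history. Consider the following deviation. Play Out until $\ell$ nonzero signals have appeared, and let $\hat v$ be the share of 1's among them. Enter with $E_1$ if $\hat v\le1/2$, and with $E_2$ otherwise. Then continue as the optimal rule would after playing $E_r$ and seeing the same result, ignoring the waiting periods.

The two ways of entering reveal the same information. So the continuation has no more expected discounted regret than under the optimal rule.

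Given the parameters, the wait has mean length $\ell/(xw)$. The chosen entry has regret at most $\Delta_*+2e|\hat v-v|$, whose conditional mean is at most $\Delta_*+e/\sqrt\ell$. By (D.1), the deviation is strictly better, for every $(\delta,\gamma,T)$, provided

$$\ell\,E\left[\frac{\mathbf 1\{x>1/2\}}{xw}\right]<\eta\,E[e]. \tag{D.2}$$

*Step 2: Inequality (D.2) holds for large $m$, uniformly in $n$.* Omit the common normalizing constant of the posterior, and let $A$ depend only on the prior. The left side is at most

$$A(3/4)^m\int_0^1w^{k-2}(1-w/2)^n\,dw\le A(3/4)^m(n+1)^{1-k}.$$

For the right side, integrate only over $x\le1/(10(n+1))$ and $1/20\le w\le1/10$. There $f\ge4/5$ and $(1-xw)^n\ge1/2$. In both games this gives the lower bound

$$(4/5)^m(n+1)^{1-k}/A.$$

Since $3/4<4/5$, we can fix $m$ so that (D.2) holds for all $n$.

*Step 3: The steady state.* Under the truth, Out always shows 0, and each entry shows failure and $j=0$ with probability $1/2$. Draw the coins for player 1's successive entries in advance. With probability $2^{-m}$ the first $m$ are tails. By Steps 1 and 2, she then enters at most $m$ times in her life. Her expected number of plays of Out is therefore at least $2^{-m}(\Lambda-m)$, and (3.1) gives the stated bound.

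*Step 4: The exponent.* In the three-player game, let $p^*$ be the law at $x=1$, $w=0$. Write $\asymp$ for equality up to constant factors. Direct calculation gives

$$d(p^*_{\rm Out},q_{\rm Out})^2=2-2\sqrt{1-xw}\asymp xw,$$

$$d(p^*_{E_r},q_{E_r})^2=2-\sqrt{1-w}\,\left(\sqrt x+\sqrt{2-x}\right)\asymp w+(1-x)^2 .$$

Now let $n$ be a vector of sample sizes, and put $N=\|n\|$ and $n_E=\max(n_{E_1},n_{E_2})$. The set $B(p^*,Kn)$ contains the laws with $w\le1/(AKN)$ and $(1-x)^2\le1/(AKn_E)$. Thus

$$\mu(B(p^*,Kn))\ge K^{-5/2}N^{-2}n_E^{-1/2}/A .$$

Conversely, since $xw\le w$, there is a constant $A_2$ such that $xw\le A_2/N$ and $(1-x)^2\le A_2/n_E$ throughout $B(p^*,n)$. If $n_E\ge4A_2$, then $x\ge1/2$, and the mass of this set is at most $AN^{-2}n_E^{-1/2}$. If $n_E<4A_2$, its mass is at most

$$A\int_0^1w\min\{1,A_2/(Nw)\}\,dw\le A/N.$$

In either case $\mu(B(p^*,n))\le AN^{-1}n_E^{-1/2}$. Together with the lower bound, this gives (4.2) with $\alpha=1$. ∎

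## References

Aghion, P., P. Bolton, C. Harris and B. Jullien [1991], "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 621-654.

Blum, A. and A. Kalai [1999], "Universal Portfolios With and Without Transaction Costs," *Machine Learning*, 35, 193-205.

Clark, D., D. Fudenberg and K. He [2022], "Observability, Dominance, and Induction in Learning Models," *Journal of Economic Theory*, 206, 105569. January 2022 version, arXiv:2201.00776.

Cover, T.M. and J.A. Thomas [2006], *Elements of Information Theory*, second edition, Wiley.

Diaconis, P. and D. Freedman [1990], "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics*, 18, 1317-1327.

Fudenberg, D. and K. He [2018], "Learning and Type Compatibility in Signaling Games," *Econometrica*, 86, 1215-1255.

Fudenberg, D. and K. He [2026a], "Patient Learning in Endogenous Environments," arXiv:2611.37896.

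Fudenberg, D. and K. He [2026b], "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

Fudenberg, D. and Y. Kamada [2015], "Rationalizable Partition-Confirmed Equilibrium," *Theoretical Economics*, 10, 775-806.

Fudenberg, D. and D.K. Levine [1991], "Steady State Learning and Nash Equilibrium," MIT Department of Economics Working Paper No. 594. Published in *Econometrica*, 61 (1993), 547-573.

Ghosal, S., J.K. Ghosh and A.W. van der Vaart [2000], "Convergence Rates of Posterior Distributions," *Annals of Statistics*, 28, 500-531.

Khas'minskii, R.Z. [1959], "On Positive Solutions of the Equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications*, 4, 309-318.

Rubio de Francia, J.L. [1984], "Factorization Theory and $A_p$ Weights," *American Journal of Mathematics*, 106, 533-547.

Watanabe, S. [2009], *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.
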